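# Neural Networks and All Semi-Algebraic Classes Are Learnable from Private–Public Mixtures with Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a dataset in which positive examples require differential privacy and negative examples are public. Bassily, Moran and Nandi showed that halfspaces in $\mathbb R^d$ can be learned from such data with about $d^2$ examples, although they cannot be learned when every example is private.

We prove a polynomial bound for every classifier defined by polynomial inequalities in its parameters. The total sample size is polynomial in the number of parameters and in the *logarithms* of the degree and of the number of inequalities. For ReLU networks with $W$ unrestricted real weights and $L$ layers, it is $\tilde O(W^2L)$. The learner is agnostic, satisfies pure differential privacy, and makes no distributional assumption. The direct approaches, linearization and cylindrical decomposition, give exponential bounds. Our main tool is a compression theorem for arrangements of algebraic hypersurfaces. We also determine exactly which privacy models allow a semi-algebraic class to be learned.

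## 1 Introduction

Thresholds over the real line cannot be learned under differential privacy (DP) [BNSV15, ALMM19]. Hence neither can linear classifiers or neural networks, unless one restricts the domain or the distribution. Public data removes this obstacle when it has the same distribution as the private data [BNS13, ABM19]. Often it does not. In a screening study, the participants who release their records may be exactly those who tested negative.

Bassily, Moran and Nandi [BMN20] introduced *Private-Public Mixture (PPM)* learning to capture this situation. They showed that halfspaces are learnable when the label determines the privacy status. Their construction rests on convexity, through Helly's theorem.

Without privacy, convexity plays no role in sample complexity. Goldberg and Jerrum [GJ95] proved that a classifier with $d$ real parameters, evaluated by $T$ arithmetic operations and comparisons, has VC dimension $O(dT)$. Does a polynomial bound of this generality hold in the PPM model?

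The two evident approaches do not give one. Linearizing a degree-$\Delta$ inequality produces a halfspace in dimension $\binom{d+\Delta}{d}$, which for a network is exponential in the depth. Decomposing the parameter space cylindrically produces doubly exponentially many cells, and hence a sample bound proportional to $2^d$.

### Contributions

- **Learning semi-algebraic classes:** Suppose each prediction depends on the signs of $s$ polynomials of degree $\Delta$ in $d$ parameters. We give a pure-DP PPM learner with sample size about $\kappa/\alpha$ in the realizable setting and $\kappa/\alpha^2$ in the agnostic setting, where $\alpha$ is the excess error and
$$\kappa=\tilde O\big(d^3\log^2(2\Delta)+d\log(2\Delta)\log s\big).$$
This counts private and public examples together. For ReLU networks $\kappa=\tilde O(W^2L)$, compared with the VC bound $O(WL\log W)$ [BHLM19]. For Goldberg–Jerrum programs $\kappa=\tilde O(d^3T^2)$.

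- **Cell compression:** Every point in an arrangement of algebraic hypersurfaces lies in a sign-invariant set that is specified by polynomially many of the hypersurfaces and polynomially many bits (Theorem 4.1).

- **All privacy models:** Let the probability of being public depend arbitrarily on the labeled example. A semi-algebraic class is learnable if and only if, for some $\tau>0$, it has finite Littlestone dimension on the points where both labels are public with probability below $\tau$ (Theorem 5.1).

The learner is improper and is not computationally efficient. We do not claim that the polynomial is optimal.

**Techniques:** As in [BMN20], we build a finite class from the public examples and apply the exponential mechanism. The class must be small. To generalize, each hypothesis must also depend on few public examples.

We start from a cylindrical cell around the target parameter. It is specified by few examples but exponentially many bits. We then show that a few more examples halve the number of bits. If the cell is one of $2^H$ candidates, then after about $k$ examples a fresh example carries at most $H/k$ bits of information about it. By minimax, we obtain about $2^{2H/k}$ auxiliary polynomials in terms of which the public polynomials can be written with little cancellation. Locating the target relative to these costs about $dH/k$ bits, which is at most $H/2$ for $k=O(d)$. We iterate, and only the last bit string is ever used to index a hypothesis.

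**Related work:** The closest work is [BMN20]. Braverman et al. [BKMS19] constructed small families of containers for halfspaces, and Haghtalab et al. [HRS20] used the related notion of brackets in private learning. A bound on the number of brackets does not by itself give a PPM learner, because brackets fitted to the public sample need not generalize. Cells defined by few hypersurfaces come from vertical decomposition [CEGS91, EHKS17] and appear in model theory as distal cell decompositions [CGS20]. For algebraic hypersurfaces, vertical decomposition incurs doubly exponential degrees.

We borrow several ideas. Conditioning to reduce mutual information appears in [YB99, RT12]. Maximum-volume bases are the barycentric spanners of [AK08]. Inferring signs from comparisons is in the spirit of [KLMZ17], and approximating functions by monomials is in the spirit of preparation theorems [LR97]. Our derandomization follows [New91].

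## 2 Preliminaries

**Notation:** Logarithms are base 2, and constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides factors polylogarithmic in its argument. We write $\mathrm{err}$ and $\widehat{\mathrm{err}}$ for expected and empirical error. Signs take values in $\{-,0,+\}$. Let $\mathcal P$ be the space of real polynomials of degree at most $\Delta$ on $\mathbb R^d$, where $d,\Delta\ge1$.

**Semi-algebraic classes:** A class $\mathcal C=\{c_\theta:\theta\in\mathbb R^d\}\subseteq\{0,1\}^{\mathcal X}$ is *$(d,\Delta,s)$-semi-algebraic* if each $x$ has a tuple $v(x)\in\mathcal P^s$ whose signs at $\theta$ determine $c_\theta(x)$. The tuple, and the rule that reads off the label, may depend on $x$ in any measurable way.

**Parameters:** Put
$$N=\dim\mathcal P,\qquad \ell=\big\lceil C_0\big(d\log(2d\Delta)+\log\log(4s)\big)\big\rceil,\qquad \kappa=\ell\,(\ell+d\log N+\log s).$$
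The constant $C_0$ is large enough that $2^\ell>(\ell\Delta+1)^d$ and $2^\ell\ge\log s$. Note that $2\le N\le\min\{2^\ell,(d+1)^\Delta\}$.

We use four standard facts.

**Fact 2.1 (Sign patterns [War68, PR93]).** Any $m$ polynomials of degree at most $D$ on $\mathbb R^d$ realize at most $(2mD)^{O(d)}$ sign vectors.

**Fact 2.2 (Collins projection [BPR06, Theorem 5.16]).** For any three polynomials of degree at most $D$ on $\mathbb R^{d}$, there is an explicit list of $O(D^3)$ polynomials of degree $O(D^2)$ on $\mathbb R^{d-1}$ with the following property. Let $\sigma'$ be a connected semi-algebraic set on which the list has constant signs. Over $\sigma'$, the real roots in the last variable of the three polynomials form disjoint continuous graphs, ignoring polynomials that vanish identically there. These graphs and the bands they cut out of $\sigma'\times\mathbb R$ are connected and semi-algebraic, and the three polynomials have constant signs on each.

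**Fact 2.3 (Maximum-volume bases).** Every finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. Indeed, by Cramer's rule, a basis of largest absolute determinant has this property.

**Fact 2.4.** For distributions $P,Q$ and an event $A$, we have $P(A)\le(\mathrm{KL}(P\|Q)+1)/\log(1/Q(A))$.

**Differential privacy [DMNS06]:** An algorithm is $(\epsilon,\delta)$-DP if changing one input example changes the probability of any output event from $p$ to at most $e^\epsilon p+\delta$. Given a finite class $\mathcal G$ and $n$ examples, the exponential mechanism [MT07] is $(\epsilon,0)$-DP. With probability $1-\beta$, its output has empirical error within $O(\log(|\mathcal G|/\beta)/(\epsilon n))$ of the minimum over $\mathcal G$.

## 3 Model and Definitions

We use the model of [BMN20]. Examples $(x,y)$ are drawn i.i.d. from an unknown distribution. Each is marked public with probability $\pi(x,y)$, and private otherwise. The function $\pi$ is the *privacy model*.

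**Definition 3.1.** An algorithm is an *$(\alpha,\beta,\epsilon,\delta)$-PPM learner* for $\mathcal C$ with respect to $\pi$ if:

1. for every fixing of the marks and the public examples, it is $(\epsilon,\delta)$-DP in the private examples;
2. for every distribution, with probability at least $1-\beta$ its output has error at most $\inf_{c\in\mathcal C}\mathrm{err}(c)+\alpha$.

We omit $\delta$ when it is zero. In the realizable setting, the second condition is required only when some $c\in\mathcal C$ has error zero.

**One-sided privacy models:** We call $\pi$ *$\tau$-one-sided* if there is a default label $y^*(x)$ such that $\pi(x,1-y^*(x))\ge\tau$ for all $x$. The label-determined model of [BMN20], in which exactly the positive examples are private, has $y^*\equiv1$ and $\tau=1$.

## 4 Learning Semi-Algebraic Classes

### Overview

A *bundle* is a tuple of at most $sN$ polynomials from $\mathcal P$. In particular, $v(x)$ is a bundle. The learner rests on the following theorem.

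**Theorem 4.1 (Cell compression).** For every $n\ge2$ there are
$$k=O(\ell^2\log n),\qquad B=O(\kappa+d\log n),$$
and a semi-algebraic family of sets $\rho(v_1,\dots,v_k,b)\subseteq\mathbb R^d$, indexed by $v_i\in\mathcal P^s$ and $b\in\{0,1\}^B$, with the following property. For every nonempty $V\subseteq\mathcal P^s$ with $|V|\le n$ and every $\theta\in\mathbb R^d$, there are $v_1,\dots,v_k\in V$ and $b$ such that $\rho(v_1,\dots,v_k,b)$ contains $\theta$ and every polynomial occurring in $V$ has constant sign on it.

**Effective hypothesis class:** A set $\sigma\subseteq\mathbb R^d$ *decides* $x$ if it is nonempty and $v(x)$ has constant signs on it. In that case, let $g_\sigma(x)$ be the common value of $c_\theta(x)$ for $\theta\in\sigma$. Otherwise let $g_\sigma(x)=y^*(x)$.

> **Algorithm 1: PPM learning of a semi-algebraic class**
>
> **Input:** $n$ marked examples and a privacy parameter $\epsilon$.
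>
> 1. Initialize $\mathcal G=\{g_\emptyset\}$.
> 2. For every $k$-tuple $(x_1,\dots,x_k)$ of public points, with repetitions allowed, and every $b\in\{0,1\}^B$, add $g_\sigma$ to $\mathcal G$, where $\sigma=\rho(v(x_1),\dots,v(x_k),b)$.
> 3. Output $\hat g\in\mathcal G$ chosen by the exponential mechanism with score $-\widehat{\mathrm{err}}$.

**Lemma 4.2 (Privacy guarantee).** Algorithm 1 is $\epsilon$-DP in the private examples.

*Proof.* The class $\mathcal G$ depends only on $n$ and the public examples. The private examples enter only through the exponential mechanism. ∎

We now prove Theorem 4.1. Think of an encoder that knows $(V,\theta)$ and sends bundles of $V$ and bits to a fixed decoder. We say that the message *describes* what the decoder computes from it. Short messages are padded.

### A description with exponentially many bits

The first lemma is the vertical decomposition of [CEGS91], restricted to one cell.

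**Lemma 4.3.** Let $\mathcal T$ be a finite set of polynomials of degree at most $D$ on $\mathbb R^d$, and let $\theta\in\mathbb R^d$. There is a connected semi-algebraic set containing $\theta$, on which $\mathcal T$ has constant signs, that is described by at most $2d$ members of $\mathcal T$ and $O(2^d\log 2D)$ bits. If $D=1$, then $O(d^2)$ bits suffice.

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Restrict $\mathcal T$ to the line through $\theta$ in the last coordinate direction, and ignore members that vanish on the whole line. Let $f$ have the largest root that is at most $\theta_d$, and let $g$ have the smallest root that is at least $\theta_d$. Omit either one if it does not exist.

Let $\mathcal T'$ be the union, over $h\in\mathcal T$, of the lists that Fact 2.2 assigns to $(f,g,h)$. Induction gives a set $\sigma'$ for $\mathcal T'$ around the projection of $\theta$.

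For each $h$, consider the graph or band of $(f,g,h)$ over $\sigma'$ that contains $\theta$. By the choice of $f$ and $g$, it is the graph of the $i$-th real root of $f$, or the band between that graph and the graph of the $j$-th real root of $g$. The band is unbounded on the side of an omitted polynomial. The indices are constant over $\sigma'$ and do not depend on $h$. So all of $\mathcal T$ has constant signs on this one set.

Send $f,g,i,j$ and which case holds. Given $f$ and $g$, each of the $2d-2$ members of $\mathcal T'$ that describe $\sigma'$ costs one member of $\mathcal T$ and $O(\log 2D)$ bits. The number of bits therefore satisfies $b(d,D)\le b(d-1,O(D^2))+O(d\log2D)$, which gives the claim.

If $D=1$, replace the list of Fact 2.2 by those of $f,g,h$ that do not involve the last variable, together with the pairwise differences of the root functions of the others. These are at most three affine functions, so each level costs $O(d)$ bits. ∎

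We need to control magnitudes as well as signs. For a finite $J\subseteq\mathcal P$ and $e\in\{-1,0,1\}^J$, write
$$M_e=\prod_{q\in J}|q|^{e_q}.$$
For any $(g_1,\dots,g_\ell)\in\mathcal P^\ell$, the $2^\ell$ products $\prod_{j\in A}g_j$ with $A\subseteq[\ell]$ lie in a space of dimension at most $(\ell\Delta+1)^d<2^\ell$. Fix a nontrivial relation $\sum_A c_A\prod_{j\in A}g_j=0$. The *constants* of the tuple are the ratios $|c_A/c_{A'}|$ of nonzero coefficients. There are at most $4^\ell$ of them. They include $1$ and are closed under inversion.

**Lemma 4.4.** Let $G\subseteq\mathcal P$ be a finite set of polynomials that do not vanish at $\theta$. There is $J\subseteq G$ with $|J|<\ell$ such that every $g\in G$ satisfies
$$2^{-\ell}\le\frac{|g(\theta)|}{c\,M_e(\theta)}\le2^\ell \tag{1}$$
for some $e\in\{-1,0,1\}^J$ and some constant $c$ of a tuple in $G^\ell$.

*Proof.* Call a nonempty $G'\subseteq G$ *tied* if, for some choice of signs, $\prod_{g\in G'}|g(\theta)|^{\pm1}$ is within a factor $2^\ell$ of a constant of a tuple in $G^\ell$.

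Every $\ell$-element subset of $G$ contains a tied set. To see this, evaluate its relation at $\theta$. The nonzero terms sum to zero, so the two largest in absolute value are within a factor $2^\ell$ of each other. The symmetric difference of their index sets is tied.

Let $J$ be a maximal subset of $G$ that contains no tied set. Then $|J|<\ell$. If $g\notin J$, then $J\cup\{g\}$ has a tied subset containing $g$, which gives (1). If $g\in J$, take $c=1$ and $M_e=|g|$. ∎

A *monomial cell* is a pair $(\sigma,J)$, where $\sigma\subseteq\mathbb R^d$ is nonempty and $J\subseteq\mathcal P$ consists of fewer than $\ell$ polynomials with no zero on $\sigma$. A polynomial $p$ is *tame* on the cell in either of two cases:

- *Zero type:* $p$ vanishes identically on $\sigma$.
- *Type $e$:* for some real $w(p)\ne0$, we have $1\le p/(w(p)M_e)\le4^\ell$ throughout $\sigma$.

A tame polynomial has constant sign on $\sigma$. The cell is *good* for $(V,\theta)$ if $\theta\in\sigma$ and every polynomial of $V$ is tame on it.

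**Lemma 4.5.** For any finite nonempty set $V$ of bundles and any $\theta$, a good cell is described by $O(d\ell)$ bundles of $V$ and $2^{O(\ell)}$ bits.

*Proof.* Apply Lemma 4.4 to the polynomials of $V$ that do not vanish at $\theta$, and send $J$. Let $\mathcal T$ consist of all polynomials of $V$, together with those obtained from the inequalities (1) by squaring and clearing denominators. Their degrees are at most $2\ell\Delta$. The set given by Lemma 4.3, paired with $J$, is a good cell.

The set $J$ and each of the $2d$ chosen members of $\mathcal T$ cost at most $\ell+1$ bundles and $O(\ell\log(sN))$ bits apiece. In total we use $O(2^d\log(\ell\Delta)+d\ell\log(sN))=2^{O(\ell)}$ bits. ∎

### Passing to a finite universe

The next step makes the minimax argument below a finite one.

**Lemma 4.6.** Using $O(d\ell)$ bundles of $V$ and no bits, one can describe a finite set $\mathcal U\subseteq\mathcal P$ with $\log|\mathcal U|\le2^{O(\ell)}$, and a map $p\mapsto U(p)\subseteq\mathcal U$ on $\mathcal P$ with $|U(p)|\le N$, such that the following holds. If $p$ is a polynomial of $V$, and $U(p)$ has constant signs on a set containing $\theta$, then so does $p$.

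*Proof.* Send the bundles of Lemma 4.5 but not the bits. By trying all bit strings, the decoder obtains a list of $2^{2^{O(\ell)}}$ monomial cells, one of which is good.

Fix a listed cell $(\sigma,J)$ and an exponent $e$. Let $Z$ be the space of polynomials vanishing on $\sigma$. The polynomials with $\|p\|:=\sup_\sigma|p|/M_e<\infty$ form, modulo $Z$, a normed space of dimension at most $N$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Consider the grid of mesh $1/(2N)$ in these coordinates.

Suppose $1\le p/M_e\le4^\ell$ on $\sigma$. The coordinates of $p$ are at most $4^\ell$ in absolute value. The corners of its grid cube are within distance $1/2$ of it, so they are positive on $\sigma$. Hence all such $p$ lie in a single cone $\Gamma$, generated by $Z$ and $2^{O(N\ell)}$ grid points, whose members are all nonnegative on $\sigma$. Each facet of $\Gamma$ is spanned by $Z$ and at most $N$ of these points. So $\Gamma$ is an intersection of $2^{O(N^2\ell)}$ closed halfspaces of $\mathcal P$.

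Collect the hyperplanes defining all these sets $\Gamma$ and $Z$, and add the coordinate hyperplanes of $\mathcal P$. Their number $Q$ satisfies $\log Q\le2^{O(\ell)}$. Let $\mathcal U$ contain one vector from each one-dimensional face of this central arrangement. Then $|\mathcal U|\le2Q^N$. The smallest closed face containing any given $p$ is a pointed cone. By Carathéodory's theorem, $p$ is a combination, with positive coefficients, of a set $U(p)$ of at most $N$ members of $\mathcal U$ in that face.

A polynomial $p$ of $V$ lies in $Z$, $\Gamma$ or $-\Gamma$ for the good cell and some $e$. So does its whole closed face. At $\theta$, the members of $U(p)$ are therefore all nonnegative or all nonpositive. Wherever they keep their signs, $p$ keeps its sign. ∎

### Halving the number of bits

A set $R\subseteq\mathcal P$ *represents* $p$ at $\theta$ if $p=\sum_{r\in R'}\beta_r r$ for some $R'\subseteq R$ with $|R'|\le N$, and one of the following holds:

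- every member of $R'$ vanishes at $\theta$;
- no member of $R'$ vanishes at $\theta$, and $|\beta_r r(\theta)|\le4^\ell|p(\theta)|$ for all $r\in R'$.

We say $R$ *serves* a bundle on a monomial cell if it represents each tame member of the bundle at every point of the cell.

In the next lemma, the map $R$ depends on a list of cells. It does not depend on which cell in the list is to be served.

**Lemma 4.7.** Let $\mathcal U$ be as in Lemma 4.6. Let $\mathcal L$ be a list of at most $2^H$ monomial cells, where $H\ge1$, and let $k_0\ge1$. There is a map $R$ from sequences of $O(k_0\log n)$ bundles over $\mathcal U$ to subsets of $\mathcal U$, with
$$\log|R(\cdot)|\le 2H/k_0+O(\ell+\log(snH)),$$
that has the following property. For every cell in $\mathcal L$ and every nonempty set $V$ of at most $n$ bundles over $\mathcal U$, the image of some sequence from $V$ serves all of $V$ on that cell.

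*Proof.* Put $m=\lceil8^\ell\,2^{2H/k_0+2}\rceil$ and consider the following game. One player picks a map $F$ from $k_0$-tuples of bundles over $\mathcal U$ to subsets of $\mathcal U$ of size at most $msN$. There are finitely many such maps. The adversary picks a cell $\Sigma\in\mathcal L$ and a distribution $\mu$ on bundles over $\mathcal U$. The loss is the probability, for independent $v_1,\dots,v_{k_0},v\sim\mu$, that $F(v_1,\dots,v_{k_0})$ fails to serve $v$ on $\Sigma$.

We claim that some random $F$ has expected loss at most $1/2$ against every $(\Sigma,\mu)$. By the minimax theorem, it suffices to achieve this against each finitely supported prior on $(\Sigma,\mu)$.

*Choosing $F$.* Fix a prior. By the chain rule,
$$\sum_{t=1}^{k_0}I(\Sigma;v_t\mid v_{<t})\le H.$$
So $I(\Sigma;v\mid v_{<t})\le H/k_0$ for some $t$. Let $F$ be the union of $m$ bundles drawn independently from the conditional law of $v$ given $v_{<t}$.

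*An independent test bundle.* First replace $v$ by one more independent draw $v'$ from this conditional law. Given $(\Sigma,v_{<t})$, the $m+1$ draws are exchangeable.

Assign each polynomial that is tame on $\Sigma$ one type and one weight $w(p)$, with weight $1$ for the zero type. For each type, apply Fact 2.3 to the vectors $p/w(p)$, where $p$ ranges over the polynomials of that type in the $m+1$ bundles. Break ties by a fixed rule. There are at most $4^\ell$ types, so at most $4^\ell N\le8^\ell$ polynomials are selected.

The selected polynomials serve all $m+1$ bundles. For the zero type this is immediate. For type $e$, we have $p/w(p)=\sum_r b_r\,r/w(r)$ with $|b_r|\le1$, and on the cell
$$|b_r\,w(p)\,r/w(r)|\le4^\ell|w(p)|M_e\le4^\ell|p|.$$
So a bundle is served by the union of the other $m$ unless it is the only one containing some selected polynomial. By exchangeability, $F$ fails to serve $v'$ with probability at most $8^\ell/m\le2^{-2H/k_0-2}$.

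*The actual test bundle.* The KL divergence of the law of $(\Sigma,v_{<t},F,v)$ from that of $(\Sigma,v_{<t},F,v')$ equals $I(\Sigma;v\mid v_{<t})$. By Fact 2.4, $F$ fails to serve $v$ with probability at most
$$\frac{H/k_0+1}{2H/k_0+2}=\frac12.$$
This proves the claim.

*Derandomization.* Say that $F$ *works* for $(\Sigma,V)$ if the image of some tuple from $V$ serves at least a third of $V$ on $\Sigma$. Take $\mu$ uniform on $V$. By Markov's inequality, the random $F$ works with probability at least $1/4$.

The logarithm of the number of pairs $(\Sigma,V)$ is at most $H+sn2^{O(\ell)}$. By a union bound, there is a family of $snH2^{O(\ell)}$ maps that contains a working map for every pair. Their pointwise union works for all pairs.

Apply this map to a suitable tuple from $V$, then to a tuple from the bundles not yet served, and so on. After $O(\log n)$ rounds, all of $V$ is served. Let $R$ be the union of the outputs. ∎

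We next turn such a set $R$ back into a good cell.

**Lemma 4.8.** Let $R\subseteq\mathcal P$ have size at most $m$, where $m\ge2$. Suppose $R$ represents every polynomial of $V$ at $\theta$. If the decoder knows $R$, then a good cell is described by $2\ell$ bundles of $V$ and $O(d\log m+\kappa)$ bits.

*Proof.* **Step 1: a basis with little cancellation.** Send the sign vector of $R$ at $\theta$. By Fact 2.1 this costs $O(d\log(m\Delta))$ bits. Let $R_1$ be the set of members of $R$ that do not vanish at $\theta$. If $R_1$ is empty, the common zero set of $R$, with $J=\emptyset$, is a good cell. Assume otherwise.

Define
$$E_\theta=\big\{(\lambda(r)/r(\theta))_{r\in R_1}:\lambda\text{ is a linear functional on }\mathcal P\big\},$$
and let $\Pi_\theta$ be the orthogonal projection onto this subspace of $\mathbb R^{R_1}$. Fix a basis of $\operatorname{span}R_1$. Let $Y$ be the matrix whose row $r$ is the coordinate vector of $r$, multiplied by $\prod_{r'\in R_1\setminus\{r\}}r'(\theta)$. Then $\Pi_\theta=Y(Y^\top Y)^{-1}Y^\top$. So the entries of $\Pi_\theta$ are ratios of polynomials in $\theta$ of degree at most $2m^2\Delta$, with positive denominator. They lie in $[-1,1]$.

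Send the outcomes of comparing all these entries with all multiples of $1/(4m^2)$ in $[-1,1]$. By Fact 2.1 this again costs $O(d\log(m\Delta))$ bits.

The decoder picks a point $\theta_0$ consistent with everything sent so far. It applies Fact 2.3 to the vectors $r/r(\theta_0)$, $r\in R_1$, and obtains a basis $I=\{q_1,q_2,\dots\}\subseteq R_1$ of $\operatorname{span}R_1$. Every $u'\in E_{\theta_0}$ then satisfies $\|u'\|_\infty\le\|u'_I\|_1$.

Let $u\in E_\theta$ and put $u'=\Pi_{\theta_0}u$. The two projections differ entrywise by at most $1/(4m^2)$, so $\|u-u'\|_1\le\|u\|_\infty/4$. Hence
$$\|u\|_\infty\le\|u_I\|_1+2\|u-u'\|_1\le\|u_I\|_1+\|u\|_\infty/2,$$
that is, $\|u\|_\infty\le2\|u_I\|_1$.

Write $p=\sum_i a_i(p)q_i$ for $p\in\operatorname{span}R_1$. Taking $u_r=a_i(r)q_i(\theta)/r(\theta)$ gives $|a_i(r)q_i(\theta)|\le2|r(\theta)|$ for all $r\in R_1$. By the definition of representation, every polynomial $p$ of $V$ with $p(\theta)\ne0$ lies in $\operatorname{span}R_1$ and satisfies
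$$|a_i(p)q_i(\theta)|\le K|p(\theta)|\quad\text{for all }i,\qquad K:=2N4^\ell. \tag{2}$$

**Step 2: approximating the basis by monomials.** Put $\eta=1/(9NK)=2^{-O(\ell)}$. Apply Lemma 4.4 to $I$ and send $J\subseteq I$, using $O(\ell\log N)$ bits.

Compare each $|q_i(\theta)|$ with all numbers $(1+\eta)^jcM_e(\theta)$. Here $j$ is an integer with $|j|\le2\ell/\eta$, the exponent $e$ is arbitrary, and $c$ is a constant of a tuple in $I^\ell$. These comparisons are signs of $2^{O(\ell\log N)}$ polynomials of degree at most $2\ell\Delta$, all known to the decoder. By Fact 2.1, their outcomes cost $O(d\ell\log N)$ bits.

By (1), the decoder can now select numbers $\gamma_i>0$ and exponents $e_i$ such that
$$\gamma_iM_{e_i}\le|q_i|\le(1+\eta)\gamma_iM_{e_i}\quad\text{for all }i \tag{3}$$
holds at $\theta$. Let $\sigma_0$ be the set of points at which $R$ has the transmitted signs and (3) holds.

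**Step 3: comparing the terms.** For a polynomial $p$ of $V$ with $p(\theta)\ne0$, put $z_{p,i}=|a_i(p)|\gamma_iM_{e_i}$, omitting indices with $a_i(p)=0$. Consider all the functions
$$\log z_{p,i}-\log z_{p,j}-\log t,\qquad t\in\{\eta,2\eta,\dots,1\}.$$
They are affine in the vector $(\log|q|)_{q\in J}$, which has fewer than $\ell$ coordinates. Each is specified by one bundle and $O(\ell+\log s)$ bits.

By the affine case of Lemma 4.3, $2\ell$ bundles and $O(\ell(\ell+\log s))$ bits describe a subset of $\mathbb R^J$ that contains the image of $\theta$ and on which all these functions have constant signs. Let $\sigma$ be its preimage in $\sigma_0$. The three steps use $O(d\log m+\kappa)$ bits in total.

**The cell $(\sigma,J)$ is good.** It contains $\theta$. Let $p$ be a polynomial of $V$. If $p(\theta)=0$, then $p$ is in the span of $R\setminus R_1$, so it vanishes on $\sigma$.

Otherwise, let $j$ maximize $z_{p,j}(\theta)$. On $\sigma$ we have
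$$\frac p{z_{p,j}}=\sum_i\pm\frac{z_{p,i}}{z_{p,j}}\cdot\frac{|q_i|}{\gamma_iM_{e_i}},$$
where the signs $\pm$ are constant. In each term, the first factor stays in a subinterval of $[0,1]$ of length $\eta$, and the second stays in $[1,1+\eta]$. So the sum differs from its value at $\theta$ by at most $3N\eta=1/(3K)$. By (2) and (3), that value has magnitude at least $1/K$. Thus $p/M_{e_j}$ has constant sign on $\sigma$ and varies by a factor of at most $2$. So $p$ is tame. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.6, and replace each $v\in V$ by the concatenation of the sets $U(p)$, $p\in v$. This gives a set $V'$ of at most $n$ bundles over $\mathcal U$. The decoder can compute each new bundle from the original one. It therefore suffices to describe a good cell for $(V',\theta)$.

We maintain the following invariant:

> The bundles sent so far, without any bits, determine a list of at most $2^H$ monomial cells, one of which is good.

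Lemma 4.5 establishes it with $H=2^{O(\ell)}$, because the decoder can try all bit strings.

Given such a list, send the $O(k_0\log n)$ bundles that Lemma 4.7 provides for the good cell. They determine a set $R$ that represents every polynomial of $V'$ at $\theta$. Then send the $2\ell$ bundles of Lemma 4.8, and let the decoder again try all bit strings. The invariant now holds with
$$H'\le C\,dH/k_0+C\,d\log H+O(\kappa+d\log n),$$
where $C$ is an absolute constant. Take $k_0=\lceil4Cd\rceil$. Since $Cd\log H\le H/4+O(d\log2d)$, we get
$$H'\le H/2+O(\kappa+d\log n).$$
After $O(\ell)$ iterations, $H=O(\kappa+d\log n)$. Only now does the encoder send bits, namely the index of a good cell in the last list. The number of bundles sent is $O(d\ell+\ell(d\log n+\ell))=O(\ell^2\log n)$.

It remains to make the decoder semi-algebraic. The construction of $\mathcal U$ and $U(\cdot)$ involves boundedly many choices from semi-algebraic families. These can be made semi-algebraically by definable choice [vdD98, Chapter 6]. For the later steps, enlarge each output to the set defined by those sign conditions on members of $\mathcal U$ that hold throughout it. The decoder then becomes a finite table, mapping bits and tuples of indices into $\mathcal U$ to partial sign vectors. Its correctness depends only on which sign vectors $\mathcal U$ realizes. Fix one correct table for each of the finitely many possibilities. ∎

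### Sample complexity

Since $\rho$ is semi-algebraic, all hypotheses and events below are measurable.

**Lemma 4.9.** Let $\pi$ be $\tau$-one-sided and let $\epsilon,\beta\in(0,1)$. Fix a distribution and any $\theta$, and put $\Lambda=\kappa\log^2n+\log(1/\beta)$. With probability at least $1-\beta$, Algorithm 1 satisfies
$$\mathrm{err}(\hat g)\le\mathrm{err}(c_\theta)+O\Big(\sqrt{\frac\Lambda n}+\frac\Lambda{\epsilon n}+\frac\Lambda{\tau n}\Big).$$
If $\mathrm{err}(c_\theta)=0$, the square-root term can be omitted.

*Proof.* We may assume $n\ge2k$, since otherwise the bound is trivial. Each $k$-tuple of sample indices and each $b$ define a set $\sigma$ that is independent of the remaining examples. Including $\sigma=\emptyset$, there are at most $n^k2^B+1=2^{O(\Lambda)}$ choices.

For each choice, consider two events concerning a marked example: "$g_\sigma$ errs" and "the example is public and $\sigma$ does not decide it". By Bernstein's inequality and a union bound, with probability $1-\beta/2$ every such event $A$ satisfies
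$$|\Pr(A)-\widehat{\Pr}(A)|=O\big(\sqrt{\Pr(A)\Lambda/n}+\Lambda/n\big), \tag{4}$$
where $\widehat\Pr$ is empirical frequency. The $k$ indexed examples contribute only $O(k/n)=O(\Lambda/n)$.

By Theorem 4.1, $\mathcal G$ contains a hypothesis $g^*=g_\sigma$ such that $\theta\in\sigma$ and $\sigma$ decides every public point of the sample. If there are no public points, take $\sigma=\emptyset$. By (4), a fresh example is both public and undecided with probability $O(\Lambda/n)$.

On decided points, $g^*$ agrees with $c_\theta$. On an undecided point it errs only if $y=1-y^*(x)$, and such an example is public with probability at least $\tau$. Hence
$$\mathrm{err}(g^*)\le\mathrm{err}(c_\theta)+O(\Lambda/(\tau n)).$$

With probability $1-\beta/2$, the exponential mechanism gives $\widehat{\mathrm{err}}(\hat g)\le\widehat{\mathrm{err}}(g^*)+O(\Lambda/(\epsilon n))$. Applying (4) to $g^*$ and $\hat g$ proves the first claim. For the second, note that by (4) each of $\Pr(A)$ and $\widehat\Pr(A)$ is at most twice the other plus $O(\Lambda/n)$. ∎

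**Theorem 4.10 (PPM learning of semi-algebraic classes).** Let $\mathcal C$ be $(d,\Delta,s)$-semi-algebraic, let $\pi$ be $\tau$-one-sided, and let $\alpha,\beta,\epsilon\in(0,1)$. Algorithm 1 is an $(\alpha,\beta,\epsilon)$-PPM learner for $\mathcal C$. In the realizable case, its sample size is
$$n=\tilde O\Big(\big(\kappa+\log\tfrac1\beta\big)\Big(\frac1{\epsilon\alpha}+\frac1{\tau\alpha}\Big)\Big).$$
In the agnostic case, it is
$$n=\tilde O\Big(\big(\kappa+\log\tfrac1\beta\big)\Big(\frac1{\alpha^2}+\frac1{\epsilon\alpha}+\frac1{\tau\alpha}\Big)\Big).$$

*Proof.* Privacy is Lemma 4.2. For accuracy, apply Lemma 4.9 to a $\theta$ whose error is zero in the realizable case, and within $\alpha/2$ of the infimum in the agnostic case. Then solve for $n$. ∎

**Corollary 4.11.** Theorem 4.10 applies with:

1. $\kappa=O(W^2L\log^2W)$ to ReLU networks with a thresholded output, $W\ge2$ real parameters and $L$ layers;
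2. $\kappa=\tilde O(d^3T^2)$ to classifiers with $d$ real parameters that are evaluated by $T$ arithmetic operations and comparisons.

*Proof.* For the first item, fix an input and an on/off assignment to the at most $W$ units. Each pre-activation is then a polynomial of degree at most $L$ in the parameters. The signs of these polynomials, over all assignments, determine the true assignment layer by layer, and hence the output. So we may take $d=W$, $\Delta=L\le W$ and $s=W2^W$. Then $\ell=O(W\log W)$ and $\log N\le L\log(W+1)$.

For the second item, as in [GJ95], the computation tree contains $2^{O(T)}$ sign tests of rational functions of degree $2^{O(T)}$. Take their numerators and denominators. Then $\ell=\tilde O(dT)$, $\log N\le\ell$ and $\log s=O(T)$. ∎

## 5 General Privacy Models

Now let $\pi$ be arbitrary, and define
$$\mathcal X_\tau=\{x:\pi(x,0)<\tau\text{ and }\pi(x,1)<\tau\}.$$
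Call $\mathcal C$ *learnable under $\pi$* if, for all fixed $\alpha,\beta,\epsilon$, it has $(\alpha,\beta,\epsilon,\delta)$-PPM learners with sample size $\mathrm{polylog}(1/\delta)$ as $\delta\to0$.

We use two results on fully private learning, under their usual measurability conventions.

- A class of finite Littlestone dimension has agnostic $(\epsilon,\delta)$-DP learners whose sample size, for fixed $\alpha,\beta,\epsilon$, is $\mathrm{polylog}(1/\delta)$ [BLM20, ABMS20].
- Suppose a class has an $n$-example realizable learner with $\alpha=\beta=1/16$ that is $(0.1,\,c/(n^2\log n))$-DP, for a small absolute constant $c$. Then its Littlestone dimension is finite [ALMM19].

**Theorem 5.1.** A semi-algebraic class $\mathcal C$ is learnable under $\pi$ if and only if its restriction to $\mathcal X_\tau$ has finite Littlestone dimension for some $\tau>0$.

*Proof.* Suppose $\mathcal C$ is learnable. Take a learner with $\alpha=1/16$, $\beta=1/32$ and $\epsilon=0.1$, and with $\delta$ so small that its sample size $n$ satisfies $\delta\le c/(n^2\log n)$. Put $\tau=1/(32n)$. Under any distribution supported on $\mathcal X_\tau$, all $n$ examples are private with probability at least $31/32$. Running the learner with every example marked private therefore gives a fully private learner on $\mathcal X_\tau$ with failure probability at most $1/16$. So the restriction has finite Littlestone dimension.

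Conversely, suppose the dimension is finite for some $\tau\le1$. Fix $\theta$ with error within $\alpha/3$ of the infimum, and split the sample into two parts by position.

In the first part, replace each example outside $\mathcal X_\tau$ by a dummy example that every concept labels correctly, and run the fully private agnostic learner. With probability $1-\beta/2$, its output $h$ satisfies
$$\Pr[x\in\mathcal X_\tau,\ h(x)\ne y]\le\Pr[x\in\mathcal X_\tau,\ c_\theta(x)\ne y]+\alpha/3.$$

Outside $\mathcal X_\tau$, the model is $\tau$-one-sided. Run Algorithm 1 on the second part, with every hypothesis changed to equal $h$ on $\mathcal X_\tau$. Conditioned on $h$, the proof of Lemma 4.9 applies with $c_\theta$ changed in the same way. For a second part whose size does not depend on $\delta$, this adds error at most $\alpha/3$ with probability $1-\beta/2$.

The two parts are disjoint, so the combined algorithm is $(\epsilon,\delta)$-DP in the private examples. ∎

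For example, halfspaces induce arbitrarily long chains of thresholds on every infinite set. They are therefore learnable under $\pi$ exactly when some $\mathcal X_\tau$ is finite.
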